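\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathbf d_1}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bP}{{\bm P}}
\newcommand{\bxi}{{\bm\xi}}
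\newcommand{\bet}{{\bm\eta}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\tr}{tr}

\title[Singular perturbations with joint-law dependence]{Optimal rates for singular perturbations of Hamilton--Jacobi equations in the Wasserstein space with joint-law dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider singularly perturbed Hamilton--Jacobi equations on the space of probability measures over the torus, with constant common noise and constant nondegenerate idiosyncratic noise. The data are Lipschitz. The Hamiltonian has the growth of a control problem or game with bounded coefficients, and need not be convex. The Hamiltonian and the terminal cost may depend on the joint law of the slow and fast variables, provided that the fast drift depends weakly on the fast part of this law. We identify the effective terminal cost and the effective Hamiltonian, which can be nonlocal in the gradient, and prove convergence with rate $\e^{1/3}$ up to a terminal layer. If the data depend on the law only through its slow marginal, the rate is $\e^{1/2}$. Both exponents are optimal.
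\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Fix $T>0$, $\e\in(0,\frac12]$, constant $d\times d$ matrices $\sigma_1,\sigma_2,\sigma_{0,1},\sigma_{0,2}$ and independent Brownian motions $B^0,B^1,B^2$. Our model is the controlled slow-fast system on $\T^d\times\T^d$
\[
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t,m_t)dt+\sqrt2\,(\sigma_1dB^1_t+\sigma_{0,1}dB^0_t),\\
dY_t=\e^{-1}f(X_t,Y_t,\alpha_t,m_t)dt+\sqrt{2/\e}\,(\sigma_2dB^2_t+\sigma_{0,2}dB^0_t),
\end{cases}
\]
in which $m_t$ is the law of the \emph{pair} $(X_t,Y_t)$ given the common noise $B^0$. The cost to be minimized is $\E[\int L(X_t,Y_t,\alpha_t,m_t)dt+\cG(m_T)]$, and the corresponding Hamiltonian is
\begin{equation}\label{bellman}
H(x,y,p,q,m)=\sup_\alpha\{-p\cdot c(x,y,\alpha,m)-q\cdot f(x,y,\alpha,m)-L(x,y,\alpha,m)\}.
\end{equation}
For $n\times n$ matrices $\sigma,\sigma_0$ and a function $U$ on $\cP(\T^n)$, write
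\[
\cD_{\sigma,\sigma_0}U=\int\tr\big((\sigma\sigma^\top+\sigma_0\sigma_0^\top)D_xD_\mu U\big)d\mu+\iint\tr\big(\sigma_0\sigma_0^\top D^2_{\mu\mu}U\big)d\mu\,d\mu .
\]
Dynamic programming leads to the following equation on $[0,T]\times\cP(\T^{2d})$:
\begin{equation}\label{HJe}
\begin{cases}
\displaystyle-\partial_tU^\e-\cD_{\sigma^\e,\sigma_0^\e}U^\e+\int_{\T^{2d}}H\Big(x,y,D_x\frac{\delta U^\e}{\delta m},\frac1\e D_y\frac{\delta U^\e}{\delta m},m\Big)m(dx,dy)=0,\\
U^\e(T,m)=\cG(m),
\end{cases}
\end{equation}
where
\[
\sigma^\e=\begin{pmatrix}\sigma_1&0\\0&\e^{-1/2}\sigma_2\end{pmatrix},\qquad
\sigma_0^\e=\begin{pmatrix}\sigma_{0,1}&0\\\e^{-1/2}\sigma_{0,2}&0\end{pmatrix}.
\]
We work with the viscosity solutions of Daudin, Jackson and Seeger \cite{DJS}.

The limit $\e\to0$ was studied by Zitridis \cite[Theorem 1.1]{Z}, for $C^2$ Hamiltonians of the form \eqref{bellman} and with $H$ and $\cG$ depending on $m$ only through the slow marginal $\pi^1_*m$. He proved, without a rate, that $U^\e$ converges uniformly to the solution of an equation on $\cP(\T^d)$ whose Hamiltonian comes from a cell problem on $\T^d$. Terminal costs depending on the whole of $m$ are listed as an open problem in \cite[Section 1.3]{Z}. We solve that problem, allow $H$ to depend on $m$ as well, remove convexity and smoothness, and find the optimal rates.

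\subsection{Main results}
The effective data are built from problems for $N$ fast particles with frozen slow positions. For $\bx,\by\in(\T^d)^N$ and $\bp,\bq\in(\R^d)^N$, put
\[
\mu_\bx=\frac1N\sum_i\delta_{x_i},\quad m_{\bx,\by}=\frac1N\sum_i\delta_{(x_i,y_i)},\quad H^N(\bx,\by,\bp,\bq)=\frac1N\sum_iH(x_i,y_i,p_i,q_i,m_{\bx,\by}).
\]
Define $H^N_\infty(\bx,\by,\bq)$ in the same way from $H_\infty(x,y,q,m)=\lim_{s\to\infty}s^{-1}H(x,y,0,sq,m)$. Set
\[
\nabla V=(ND_{x_i}V)_{i\le N},\qquad \cA_{\sigma,\sigma_0}V=\sum_i\tr(\sigma\sigma^\top D^2_{x_ix_i}V)+\sum_{i,j}\tr(\sigma_0\sigma_0^\top D^2_{x_ix_j}V),
\]
and abbreviate $\cA_k=\cA_{\sigma_k,\sigma_{0,k}}$. The operator $\cA_1$ acts on $\bx$, and $\cA_2$ acts on $\by$. Let $\ol H^N(\bx,\bp)$ be the unique constant for which
\begin{equation}\label{cell}
-\cA_2\chi+H^N(\bx,\by,\bp,\nabla\chi)=\ol H^N(\bx,\bp),\qquad\by\in(\T^d)^N,
\end{equation}
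has a classical solution. For each $\bx$, let $w^N(\tau,\bx,\by)$ solve
\begin{equation}\label{layer}
\partial_\tau w^N-\cA_2w^N+H^N_\infty(\bx,\by,\nabla_\by w^N)=0\quad(\tau>0),\qquad w^N(0,\bx,\by)=\cG(m_{\bx,\by}).
\end{equation}

Our assumption \textbf{(H)} is stated in Section \ref{sec:ass}. It requires $\sigma_1,\sigma_2$ to be invertible and $\cG$ to be Lipschitz. For \eqref{bellman}, its remaining conditions hold if $c,f,L$ are bounded and Lipschitz and the dependence of $f$ on the fast part of $m$ is below an explicit threshold $\lambda>0$. No smallness is required of $c$, $L$ or $\cG$. The constants $C$ below depend only on $d$, $T$, the noise matrices and the constants in \textbf{(H)}.

\begin{theorem}\label{main}
Suppose that \textbf{(H)} holds.
\begin{enumerate}
\item If $p\in C(\T^d;\R^d)$, $\mu_{\bx^N}\to\mu$ and $m_{\bx^N,\by^N}\to m$, then the limits
\[
\ol\cH(\mu,p)=\lim_{N\to\infty}\ol H^N\big(\bx^N,(p(x_i^N))_i\big),\qquad\cW(\tau,m)=\lim_{N\to\infty}w^N(\tau,\bx^N,\by^N)
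\]
exist and do not depend on the sequences. There is a Lipschitz function $\ol\cG$ on $\cP(\T^d)$ such that $|\cW(\tau,m)-\ol\cG(\pi^1_*m)|\le Ce^{-\lambda\tau}$.
\item The equation
\begin{equation}\label{HJeff}
-\partial_tU-\cD_{\sigma_1,\sigma_{0,1}}U+\ol\cH\big(\mu,D_\mu U(t,\mu,\cdot)\big)=0,\qquad U(T,\cdot)=\ol\cG,
\end{equation}
has a unique viscosity solution $U$ on $[0,T]\times\cP(\T^d)$.
\item The error
\[
\mathcal E^\e(t,m)=U^\e(t,m)-U(t,\pi^1_*m)-\Big[\cW\Big(\frac{T-t}\e,m\Big)-\ol\cG(\pi^1_*m)\Big]
\]
satisfies $|\mathcal E^\e|\le C\e^{1/3}$ on $[0,T]\times\cP(\T^{2d})$. In particular,
\[
|U^\e(t,m)-U(t,\pi^1_*m)|\le C\big(\e^{1/3}+e^{-\lambda(T-t)/\e}\big).
\]
\end{enumerate}
\end{theorem}

The last assertion of the next theorem covers the whole setting of \cite[Theorem 1.1]{Z}.

\begin{theorem}\label{marginal}
Suppose that \textbf{(H)} holds and that $H$ depends on $m$ only through $\mu=\pi^1_*m$. Then $\ol\cH(\mu,p)=\int\ol H(x,p(x),\mu)\mu(dx)$, where $\ol H(x,p,\mu)$ is the unique constant for which
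\begin{equation}\label{cell1}
-\tr\big((\sigma_2\sigma_2^\top+\sigma_{0,2}\sigma_{0,2}^\top)D^2v\big)+H(x,y,p,Dv,\mu)=\ol H(x,p,\mu),\qquad y\in\T^d,
\end{equation}
has a classical solution, and $|\mathcal E^\e|\le C\sqrt{\e|\log\e|}$. If $\cG$ also depends only on $\pi^1_*m$, then $\ol\cG=\cG$ and
\[
\sup_{[0,T]\times\cP(\T^{2d})}|U^\e(t,m)-U(t,\pi^1_*m)|\le C\sqrt\e .
\]
\end{theorem}

Neither exponent can be improved, even for control problems.

\begin{theorem}\label{sharp}
Let $d=1$ and $T>0$. In each of the following cases there are data satisfying \textbf{(H)}, independent of $\e$ and with $H$ of the form \eqref{bellman}, and a constant $c_0>0$, such that the stated bound holds for all small $\e$.
\begin{enumerate}
\item $H$ is smooth and independent of $m$, $\cG$ depends only on $\pi^1_*m$, and
\[\sup_m|U^\e(0,m)-U(0,\pi^1_*m)|\ge c_0\e^{1/2}.\]
\item $\cG=0$, only the running cost $L$ depends on $m$, and
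\[\sup_m|U^\e(0,m)-U(0,\pi^1_*m)|\ge c_0\e^{1/3}.\]
\end{enumerate}
\end{theorem}

Apart from \cite{Z}, the closest work is that of Ding, Ekren, Han and Zitridis \cite{DEHZ}. They homogenize first-order convex equations in the Wasserstein space with rate $\sqrt\e$, and with rate $\e$ when there is no macroscopic dependence. Their cell problem, like that of \cite{Z}, is finite dimensional. Averaging with dependence on the joint law is proved, with order $1/2$, by Sheng, Wu and Yin \cite{SWY} for forward-backward systems with a dissipative fast equation; see also \cite{AO}. There the effective coefficients are averages against an invariant law of a given frozen dynamics. Here that dynamics is itself optimized, and its optimal state can jump as the slow law varies. This is the mechanism behind Theorem \ref{sharp}(2).

In finite dimensions, the description of the effective terminal cost by the recession Hamiltonian is due to Alvarez and Bardi \cite{AB}, and rates for singular perturbations are obtained in \cite{GM}. Our error estimate descends from the perturbed test function method of Evans \cite{Ev} and its quantitative form by Capuzzo-Dolcetta and Ishii \cite{CDI}, which gives the exponent $1/3$ for first-order equations by means of discounted correctors. We use exact correctors instead, and treat their parameters as additional penalized variables. The corrector is then never differentiated in the slow variables. As a result, the singular cross term produced by the common noise drops out, and the estimate is uniform in $N$. Particle approximations of a mean field ergodic constant were used earlier by Cardaliaguet and Masoero \cite{CM}.

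\subsection{Extensions and Outlook}
Some restriction on the dependence of $f$ on the fast law is necessary, and $\ol\cH$ need not be an integral of a local Hamiltonian; see Remark \ref{examples}. We do not know whether the logarithm in the first estimate of Theorem \ref{marginal} can be removed. The other two questions raised in \cite{Z}, on state-dependent common noise and on fully nonlinear equations, are not treated here.

\subsection{Organization of the paper}
Section \ref{sec:ass} contains the assumptions. Section \ref{sec:visc} treats well-posedness and particle approximation for Hamiltonians that are nonlocal in the gradient. The three theorems are proved in Section \ref{sec:proof}. The comparison principle is proved in the appendix.

\section{Notation and Assumptions}\label{sec:ass}

\noindent\textbf{Notation.}
On $\T^n$, $|x-x'|$ is the geodesic distance. Functions on $\T^n$ are identified with periodic functions on $\R^n$. The compact space $\cP(\T^n)$ carries the $1$-Wasserstein distance $\dd$, and $\mu^z$ is the translate of $\mu$ by $z$. The derivatives $\frac{\delta U}{\delta\mu}$, $D_\mu U=D_x\frac{\delta U}{\delta\mu}$ and $D^2_{\mu\mu}U$ are as in \cite[Chapter 5]{CD}. For $N$-tuples we use the norms
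\[
\|\bp\|_r=\Big(\frac1N\sum_i|p_i|^r\Big)^{1/r}\quad(r=1,2),\qquad\|\bp\|_\infty=\max_i|p_i|.
\]
Lipschitz constants of functions of $N$-tuples refer to $\|\cdot\|_1$. Thus a $C^1$ function $V$ is $R$-Lipschitz exactly when $\|\nabla V\|_\infty\le R$ everywhere. We write $p(\bx)=(p(x_i))_i$.

For $r>0$ we use the smoothed distance $\mathsf c_r(z)=(r^2+\sum_j\sin^2\pi z_j)^{1/2}$ on $\T^n$. It satisfies
\begin{equation}\label{cr}
\mathsf c_r(z)\ge|z|,\qquad\mathsf c_r(0)=r,\qquad|D\mathsf c_r|\le\pi,\qquad|D^2\mathsf c_r|\le2\pi^2/r.
\end{equation}

Given functions $F^N$ on $(\T^n)^N$, we write $F^N\to F$ if $F$ is continuous on $\cP(\T^n)$ and $\sup_\bx|F^N(\bx)-F(\mu_\bx)|\to0$. This convergence is closed in the following sense:
\begin{equation}\label{closure}
\text{if $F^N_j\to F_j$ for each $j$ and $\lim_{j\to\infty}\sup_{N,\bx}|F^N_j-F^N|=0$, then $F^N\to\lim_jF_j$.}
\end{equation}
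Indeed, every measure is a limit of empirical measures, so $(F_j)$ is uniformly Cauchy.

\medskip\noindent\textbf{Assumptions.}
We denote by \textbf{(H)} the following conditions, in which $K,K_0,\kappa\ge0$ are constants.

\smallskip
(H1) The matrices $\sigma_1,\sigma_2$ are invertible, and $\cG$ is $K$-Lipschitz on $\cP(\T^{2d})$.

(H2) $|H(x,y,0,0,m)|\le K$ and $|H(x,y,p,q,m)-H(x,y,p',q',m)|\le K(|p-p'|+|q-q'|)$.

(H3) For all values of the arguments,
\begin{align*}
|H(x,y,p,q,m)&-H(x',y',p,q,m')|\le K(1+|p|)\big(|x-x'|+|y-y'|+\dd(m,m')\big)\\
&+|q|\big(K|x-x'|+K\dd(\pi^1_*m,\pi^1_*m')+K_0|y-y'|+\kappa\,\dd(m,m')\big).
\end{align*}

(H4) With $\nu$ the smallest eigenvalue of $\sigma_2\sigma_2^\top$,
\[
\kappa\le\lambda:=\frac{\nu\theta}{\sqrt d},\qquad\text{where }\theta:=\exp\Big(-\sqrt d-\frac{K_0d}{4\nu}\Big).
\]

(H5) There is a function $H_\infty(x,y,q,m)$, positively homogeneous of degree one in $q$, such that $|H(x,y,0,q,m)-H_\infty(x,y,q,m)|\le K$.

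\begin{remark}\label{remH}
(i) By (H5), $H_\infty$ is the limit given in the introduction. Hence it is $K$-Lipschitz in $q$ and satisfies (H3) with only the second line on the right-hand side.

(ii) Let $c,f,L$ be bounded and Lipschitz in $(x,y,m)$, uniformly in the control, with
\[
|f(x,y,\alpha,m)-f(x,y,\alpha,m')|\le K\dd(\pi^1_*m,\pi^1_*m')+\kappa\,\dd(m,m').
\]
Then \eqref{bellman} satisfies (H2), (H3) and (H5), with $H_\infty=\sup_\alpha\{-q\cdot f\}$. The same is true of the analogous $\inf\sup$ Hamiltonians of zero-sum games. The assumptions of \cite{Z} therefore imply \textbf{(H)} with $\kappa=0$.
\end{remark}

We use three classical facts. Let $a$ be a constant positive definite $k\times k$ matrix. Let $F(y,q)$ be locally Lipschitz on $\T^k\times\R^k$, and Lipschitz in $q$ uniformly in $y$.

\smallskip
(F1) For Lipschitz initial data, $\partial_\tau w-\tr(aD^2w)+F(y,Dw)=0$ has a unique continuous solution that is $C^{1,2}$ for $\tau>0$. Sub- and supersolutions of this regularity satisfy the comparison principle \cite{Li}.

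(F2) If $v\in C^2(\T^k)$ and $|\tr(aD^2v)|\le K|Dv|+M$, then $\|Dv\|_{L^\infty}\le C(k,a,K)M$. This follows by compactness from the $W^{2,r}$ estimates and the strong maximum principle \cite[Theorems 9.11 and 9.6]{GT}.

(F3) There is exactly one constant $\ol F$ for which $-\tr(aD^2v)+F(y,Dv)=\ol F$ has a solution $v\in C^2(\T^k)$, and $v$ is unique up to a constant. Existence follows from the vanishing discount limit, using (F2) and Schauder estimates. Uniqueness follows from the strong maximum principle; compare \cite{AL}.

\section{On viscosity solutions}\label{sec:visc}

In this section $\sigma,\sigma_0$ are $n\times n$ matrices with $\sigma$ invertible. We put $a=\sigma\sigma^\top$, $a_0=\sigma_0\sigma_0^\top$ and $\cA=\cA_{\sigma,\sigma_0}$. Given $\cH:\cP(\T^n)\times C(\T^n;\R^n)\to\R$ and $\cG:\cP(\T^n)\to\R$, consider
\begin{equation}\label{HJ}
-\partial_tU-\cD_{\sigma,\sigma_0}U+\cH(\mu,D_\mu U)=0,\qquad U(T,\cdot)=\cG.
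\end{equation}
We extend to \eqref{HJ} the definition used in \cite{DJS,Z}, which rests on a change of variables from \cite{BEZ}. A \emph{test function} is a function $\varphi$ on $[0,T]\times\T^n\times\cP(\T^n)$ with continuous derivatives $\partial_t\varphi$, $D_z\varphi$, $D^2_{zz}\varphi$, $D_\mu\varphi$, $D_xD_\mu\varphi$ and $D^2_{\mu\mu}\varphi$.

\begin{definition}\label{def}
A continuous function $U$ is a \emph{viscosity subsolution} of \eqref{HJ} if $U(T,\cdot)\le\cG$ and, for every test function $\varphi$,
\[
-\partial_t\varphi-\int\tr(aD_xD_\mu\varphi)d\mu-\tr(a_0D^2_{zz}\varphi)+\cH\big(\mu^z,D_\mu\varphi(t,z,\mu,\cdot-z)\big)\le0
\]
at each maximum point $(t,z,\mu)$ of $U(t,\mu^z)-\varphi(t,z,\mu)$ with $t<T$. \emph{Supersolutions} are defined with minima and reversed inequalities. A \emph{solution} is both.
\end{definition}

When $\cH(\mu,p)=\int H(x,p(x),\mu)d\mu$, the following theorem corresponds to \cite[Theorems 2.6--2.8]{DJS}. We need it for nonlocal $\cH$. The existence proof follows \cite{DJS}, while uniqueness needs a different argument.

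\begin{theorem}\label{wp}
Let $h^N(\bx,\bp)$ and $G^N(\bx)$ be invariant under permutations of the particles. Suppose that, for some $\Lambda>0$, every $G^N$ is $\Lambda$-Lipschitz, $|h^N(\cdot,0)|\le\Lambda$, and
\begin{equation}\label{SN}
|h^N(\bx,\bp)-h^N(\bx',\bp')|\le\Lambda\big(\|\bp-\bp'\|_1+(1+\|\bp\|_\infty)\|\bx-\bx'\|_1\big).
\end{equation}
Suppose also that $G^N\to\cG$, and that $h^N(\cdot,p(\cdot))\to\cH(\cdot,p)$ for every continuous $p$. Let $V^N$ solve
\[
-\partial_tV^N-\cA V^N+h^N(\bx,\nabla V^N)=0,\qquad V^N(T,\cdot)=G^N.
\]
Then \eqref{HJ} has a unique viscosity solution $U$, and $V^N\to U$ uniformly in $t$. Moreover,
\begin{equation}\label{lip}
|V^N(t,\bx)-V^N(s,\bx')|\le R\big(\|\bx-\bx'\|_1+|t-s|^{1/2}\big),
\end{equation}
with $R$ depending only on $\Lambda,T,\sigma,\sigma_0$.
\end{theorem}

\begin{proof}
\textit{Step 1.} (uniform estimates)
Put $R(t)=(1+\Lambda)e^{5\Lambda(T-t)}$. Suppose that
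\[
V^N(t,\bx)-V^N(t,\bx')-R(t)\|\bx-\bx'\|_1
\]
has a positive maximum. At a maximum point, $t<T$ and $\bx\ne\bx'$. Translating $\bx$ and $\bx'$ by the same vector shows that $D^2V^N(t,\bx)\le D^2V^N(t,\bx')$ and that $\nabla V^N$ has the same value $\bp$ at both points. Moving $\bx$ alone gives $\|\bp\|_\infty\le R(t)$. The equation and \eqref{SN} then yield $-R'(t)\le\Lambda(1+R(t))$, which is false. So $V^N(t,\cdot)$ is $R(0)$-Lipschitz.

It follows that $|\partial_tV^N+\cA V^N|\le C$. The diffusion generated by $\cA$ has expected $\|\cdot\|_1$-displacement at most $C\sqrt h$ in time $h$. It\^o's formula now gives \eqref{lip}.

\smallskip\noindent\textit{Step 2.} (limit points are solutions)
The distance $\dd(\mu_\bx,\mu_{\bx'})$ is the minimum of $\|\bx-\bx'\|_1$ over relabelings of $\bx'$. By symmetry, \eqref{lip}, Lipschitz extension and the Arzel\`a--Ascoli theorem, every subsequence of $(V^N)$ has a further subsequence converging to some $U$, with $U(T,\cdot)=\cG$.

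Let $U(t,\mu^z)-\varphi$ have a maximum at $(\bar t,\bar z,\bar\mu)$ with $\bar t<T$. We make the maximum strict by adding to $\varphi$ the function
\[
(t-\bar t)^2+\sum_j\sin^4\pi(z_j-\bar z_j)+\sum_{k\in\mathbb Z^n}e^{-|k|}\Big|\int e^{2\pi ik\cdot x}d(\mu-\bar\mu)\Big|^2 ,
\]
which does not affect the inequality to be checked. Then $V^N(t,(x_i+z)_i)-\varphi(t,z,\mu_\bx)$ has maximum points with $(t,z,\mu_\bx)\to(\bar t,\bar z,\bar\mu)$. At these points $\partial_tV^N\le\partial_t\varphi$ and $\nabla V^N=(D_\mu\varphi(t,z,\mu_\bx,x_i))_i$. The second-order conditions in each $x_i$ and in $z$ give
\[
\cA V^N\le\int\tr(aD_xD_\mu\varphi)d\mu_\bx+\tr(a_0D^2_{zz}\varphi)+\frac CN\|D^2_{\mu\mu}\varphi\|_{L^\infty}.
\]
By \eqref{SN} and the assumed convergence, the Hamiltonian term tends to $\cH(\bar\mu^{\bar z},D_\mu\varphi(\bar t,\bar z,\bar\mu,\cdot-\bar z))$. Thus $U$ is a subsolution. In the same way it is a supersolution.

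\smallskip\noindent\textit{Step 3.} (uniqueness)
Let $\Gamma$ be a coupling of $\mu$ and $\mu'$. Approximating $\Gamma$ by empirical measures in \eqref{SN}, we obtain
\begin{equation}\label{S}
|\cH(\mu,p)-\cH(\mu',p')|\le\Lambda\int\big(|p(x)-p'(x')|+(1+\|p\|_{L^\infty})|x-x'|\big)\Gamma(dx,dx').
\end{equation}
Proposition \ref{comparison} gives uniqueness, and hence convergence of the whole sequence.
\end{proof}

For fixed $\e$, conditions (H1)--(H3) allow us to apply Theorem \ref{wp} with $n=2d$. Therefore \eqref{HJe} has a unique viscosity solution $U^\e$, and $V^{N,\e}\to U^\e$, where
\begin{equation}\label{HJNe}
-\partial_tV^{N,\e}-\cA^\e V^{N,\e}+H^N(\bx,\by,\nabla_\bx V^{N,\e},\e^{-1}\nabla_\by V^{N,\e})=0,\quad V^{N,\e}(T,\bx,\by)=\cG(m_{\bx,\by}),
\end{equation}
and $\cA^\e=\cA_{\sigma^\e,\sigma^\e_0}$. This operator contains mixed derivatives in $(\bx,\by)$ with coefficients of order $\e^{-1/2}$. They vanish on sums of functions of the separate variables:
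\begin{equation}\label{split}
\cA^\e\big(\phi_1(\bx)+\phi_2(\by)\big)=\cA_1\phi_1+\e^{-1}\cA_2\phi_2 .
\end{equation}

\section{Proof of the main results}\label{sec:proof}

\subsection{Formal calculation}
This subsection is motivation only. Insert $U^\e=U(t,\pi^1_*m)+\e\chi(m)$ into \eqref{HJe} and put $p=D_\mu U(t,\mu,\cdot)$. The terms of order one give an ergodic problem on the fiber $\{m:\pi^1_*m=\mu\}$,
\[
-\cD_{\sigma_2,\sigma_{0,2}}\chi+\int H\Big(x,y,p(x),D_y\frac{\delta\chi}{\delta m},m\Big)dm=\ol\cH(\mu,p),
\]
where the diffusion acts on $y$ only. In \cite{Z} this is solved by a function that is linear on the fiber. For general $H$ there is no such reduction, and we use the particle version \eqref{cell}. Its solutions will be bounded uniformly in $N$, but we have no uniform control of their dependence on $(\bx,\bp)$. We therefore freeze these parameters and penalize their distance $\Delta$ from the true values by $\gamma\Delta^2$. Boundedness of $\chi$ forces $\gamma\Delta^2\lesssim\e$, and the total error $\gamma+\Delta$ is smallest for $\gamma=\e^{1/3}$. If $\chi$ is Lipschitz in the parameters, then $\gamma\Delta^2\lesssim\e\Delta$, and the best choice is $\gamma=\e^{1/2}$.

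\subsection{The effective Hamiltonian and the effective terminal cost}
From now on \textbf{(H)} is in force, and constants are independent of $N$ and $\e$. The first lemma is the Ishii--Lions argument \cite{IL} applied to each particle. It is an analytic counterpart of Eberle's componentwise reflection coupling \cite{Eb}.

\begin{lemma}\label{grad}
Let $w$ be a classical solution of $\partial_\tau w-\cA_2w+h(\by,\nabla w)=0$ on $(\T^d)^N$ with $\ell_0$-Lipschitz initial value. Suppose that, for some $B\ge0$,
\begin{equation}\label{hy}
|h(\by,\bq)-h(\by',\bq)|\le(B+\kappa\|\bq\|_\infty)\|\by-\by'\|_1+\frac{K_0}N\sum_i|q_i||y_i-y_i'|.
\end{equation}
Then $\|\nabla w(\tau,\cdot)\|_\infty\le\theta^{-1}\ell_0e^{-\lambda\tau}+B/\lambda$.
\end{lemma}

\begin{proof}
We may assume $\ell_0>0$. Let $b=1+K_0\sqrt d/(4\nu)$ and $\phi(r)=(1-e^{-br})/b$, so that $\theta=e^{-b\sqrt d}$. On $[0,\sqrt d]$,
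\begin{equation}\label{phi}
\theta r\le\phi(r)\le r,\qquad0<\phi'\le1,\qquad4\nu\phi''(r)+K_0r\phi'(r)\le-4\nu\theta\le-4\lambda r.
\end{equation}
Denote the claimed bound by $\ell(\tau)$ and put $r_i=|y_i-y_i'|$. It suffices to show that
\[
w(\tau,\by)-w(\tau,\by')-\frac{\ell(\tau)}N\sum_i\phi(r_i)\le0 .
\]
Suppose that this function has a positive maximum on a bounded time interval. At a maximum point, $\tau>0$ and $\bar r:=\|\by-\by'\|_1>0$. Lift the points to $\R^d$ so that the $r_i$ are Euclidean distances. Since $\phi$ is increasing, we still have a maximum when Euclidean distances are used throughout.

Simultaneous translations give $\nabla w(\tau,\by)=\nabla w(\tau,\by')=:\bq$ and $S:=D^2w(\tau,\by)-D^2w(\tau,\by')\le0$. Moving $y_i$ alone gives $|q_i|\le\ell\phi'(r_i)$. If $r_i>0$, move $y_i$ and $y'_i$ in opposite directions along $e_i=(y_i-y_i')/r_i$. This gives $e_i\cdot S_{ii}e_i\le4\ell\phi''(r_i)/N$. Since $S\le0$ and $\sigma_2\sigma_2^\top\ge\nu e_i\otimes e_i$,
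\[
\cA_2w(\tau,\by)-\cA_2w(\tau,\by')\le\frac\ell N\sum_{i:\,r_i>0}4\nu\phi''(r_i).
\]
We combine this with the equation, \eqref{hy} and \eqref{phi}. Using $\kappa\le\lambda$ and $B\le\lambda\ell$, we find
\[
-\lambda\ell\bar r\le\frac{\ell'}N\sum_i\phi(r_i)\le\partial_\tau w(\tau,\by)-\partial_\tau w(\tau,\by')\le(-4\lambda\ell+\kappa\ell+B)\bar r\le-2\lambda\ell\bar r,
\]
a contradiction.
\end{proof}

Let $\chi^N(\by;\bx,\bp)$ be the solution of \eqref{cell} vanishing at $\by=0$, given by (F3). In the barriers below we use, for fixed $\bxi\in(\T^d)^N$ and $r>0$, the function $\varrho(\bx)=\frac1N\sum_i\mathsf c_r(x_i-\xi_i)$. By \eqref{cr},
\begin{equation}\label{rho}
\varrho(\bx)\ge\|\bx-\bxi\|_1,\qquad\varrho(\bxi)=r,\qquad\|\nabla\varrho\|_\infty\le\pi,\qquad|\cA_1\varrho|\le C/r.
\end{equation}

\begin{proposition}\label{effH}
We have
\begin{equation}\label{chib}
|\chi^N(\by;\bx,\bp)|+\|\nabla_\by\chi^N(\by;\bx,\bp)\|_\infty\le C(1+\|\bp\|_\infty).
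\end{equation}
The functions $\ol H^N$ are permutation invariant, satisfy $|\ol H^N(\cdot,0)|\le K$, and satisfy \eqref{SN} with $\Lambda=C$. For every continuous $p$, the functions $\ol H^N(\cdot,p(\cdot))$ converge to a function $\ol\cH(\cdot,p)$.
\end{proposition}

\begin{proof}
\textit{Step 1.} (estimates)
By (H3), $h=H^N(\bx,\cdot,\bp,\cdot)$ satisfies \eqref{hy} with $B=2K(1+\|\bp\|_\infty)$. Apply Lemma \ref{grad} to $\chi^N-\tau\ol H^N$ and let $\tau\to\infty$. This proves \eqref{chib}.

Evaluating \eqref{cell} at the extrema of $\chi^N$ gives $|\ol H^N(\cdot,0)|\le K$. At the extrema of $\chi^N(\cdot;\bx,\bp)-\chi^N(\cdot;\bx',\bp')$ the two gradients agree and are bounded by \eqref{chib}. Subtracting the two equations there and using (H2)--(H3) gives \eqref{SN}. Permutation invariance follows from uniqueness.

\smallskip\noindent\textit{Step 2.} (the limit $N\to\infty$)
By \eqref{SN} and \eqref{closure}, we may assume that $p$ is Lipschitz. In this step constants may depend on $p$. Let $Z^{N,\e}$ solve \eqref{HJNe} with zero terminal value and with $H$ replaced by $H(x,y,p(x),q,m)$, which does not involve the slow gradient. By Theorem \ref{wp}, $Z^{N,\e}$ converges as $N\to\infty$.

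Fix $\bxi$, and write $\chi=\chi^N(\cdot;\bxi,p(\bxi))$, $\bar h=\ol H^N(\bxi,p(\bxi))$ and $s=T-t$. By (H2), (H3) and \eqref{chib},
\[
|H^N(\bx,\by,p(\bx),\nabla\chi)-H^N(\bxi,\by,p(\bxi),\nabla\chi)|\le C_1\varrho(\bx).
\]
In view of \eqref{split} and \eqref{rho}, for $C_2$ large the functions
\[
-s\bar h+\e\chi(\by)\pm\big(\e\|\chi\|_{L^\infty}+C_1s\varrho(\bx)+C_2s^2/r\big)
\]
are a supersolution and a subsolution of the problem for $Z^{N,\e}$. We compare, evaluate at $(\bx,\by)=(\bxi,0)$, and choose $r=\sqrt s$ and $\e=s^2$. For small $s$ this gives
\[
\big|\ol H^N(\bxi,p(\bxi))+s^{-1}Z^{N,s^2}(T-s,\bxi,0)\big|\le C\sqrt s .
\]
The convergence follows from \eqref{closure} on letting $s\to0$.
\end{proof}

\begin{proposition}\label{effG}
There are permutation invariant, $C$-Lipschitz functions $\ol G^N$ such that
\begin{align}
|w^N(\tau,\bx,\by)-\ol G^N(\bx)|&\le Ce^{-\lambda\tau},&&\tau\ge0,\label{decay}\\
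|V^{N,\e}(T-s,\bx,\by)-w^N(s/\e,\bx,\by)|&\le C\sqrt s,&&0\le s\le T.\label{short}
\end{align}
Moreover, $w^N(\tau,\cdot)$ converges to a function $\cW(\tau,\cdot)$ for each $\tau$, and $\ol G^N$ converges to a Lipschitz function $\ol\cG$.
\end{proposition}

\begin{proof}
\textit{Step 1.} (stabilization)
By Remark \ref{remH}(i), Lemma \ref{grad} applies to \eqref{layer} with $B=0$. Hence $\|\nabla_\by w^N\|_\infty\le Ce^{-\lambda\tau}$. Constants solve the equation in \eqref{layer}, so $\max_\by w^N$ is nonincreasing and $\min_\by w^N$ is nondecreasing in $\tau$. Their common limit $\ol G^N(\bx)$ is permutation invariant and satisfies \eqref{decay}.

For $\bq=\nabla_\by w^N(\tau,\bxi,\by)$ we also have
\begin{equation}\label{frozen}
|H_\infty^N(\bx,\by,\bq)-H^N_\infty(\bxi,\by,\bq)|\le C_0e^{-\lambda\tau}\|\bx-\bxi\|_1 .
\end{equation}
Let $k(\tau)=K+C_0\int_0^\tau e^{-\lambda u}du$, which is bounded. Comparison gives
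\[
|w^N(\tau,\bx,\by)-w^N(\tau,\bxi,\by)|\le k(\tau)\|\bx-\bxi\|_1 .
\]
Therefore $\ol G^N$ is $C$-Lipschitz.

\smallskip\noindent\textit{Step 2.} (the terminal layer)
With $s=T-t$, consider
\[
b^\pm=w^N(s/\e,\bxi,\by)\pm\big(k(s/\e)\varrho(\bx)+C_1s(1+1/r)\big).
\]
At $s=0$ we have $b^-\le\cG(m_{\bx,\by})\le b^+$. By (H2) and (H5),
\[
|H(x,y,p,q/\e,m)-\e^{-1}H_\infty(x,y,q,m)|\le K(1+|p|).
\]
Insert $b^+$ into the left-hand side of \eqref{HJNe}. By \eqref{split}, \eqref{rho} and \eqref{frozen}, the result is at least
\[
\e^{-1}C_0e^{-\lambda s/\e}\big(\varrho-\|\bx-\bxi\|_1\big)+C_1(1+1/r)-Ck/r-K(1+\pi k).
\]
This is nonnegative if $C_1$ is large. Likewise $b^-$ is a subsolution, so $b^-\le V^{N,\e}\le b^+$. Taking $\bx=\bxi$ and $r=\sqrt s$ proves \eqref{short}.

\smallskip\noindent\textit{Step 3.} (the limit $N\to\infty$)
Take $s=\e\tau$ in \eqref{short} and let $\e\to0$. Since $V^{N,\e}\to U^\e$, property \eqref{closure} shows that $w^N(\tau,\cdot)$ converges. Next, \eqref{decay} with $\by=0$ and \eqref{closure} show that $\ol G^N$ converges. The Lipschitz bound passes to the limit.
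\end{proof}

\begin{lemma}\label{lipchi}
Suppose that $H$ depends on $m$ only through $\pi^1_*m$. Then $\ol H^N(\bx,\bp)=\frac1N\sum_i\ol H(x_i,p_i,\mu_\bx)$, the function $\ol H$ is continuous, and for $\|\bp\|_\infty,\|\bp'\|_\infty\le R$,
\[
|\chi^N(\by;\bx,\bp)-\chi^N(\by;\bx',\bp')|\le C_R\big(\|\bx-\bx'\|_1+\|\bp-\bp'\|_1\big).
\]
\end{lemma}

\begin{proof}
Let $v(\cdot;x,p,\mu)$ solve \eqref{cell1} with $v(0)=0$. The function $\frac1N\sum_iv(y_i;x_i,p_i,\mu_\bx)$ solves \eqref{cell} with the asserted constant, so it equals $\chi^N$.

For $|p|\le R$, the maximum principle gives $|\ol H|\le K(1+R)$, and then (F2) gives $|Dv|\le C_R$. Let $(v',\ol H')$ correspond to $(x',p',\mu')$, and put $\delta=|x-x'|+|p-p'|+\dd(\mu,\mu')$. Looking at the extrema of $v-v'$, we get $|\ol H-\ol H'|\le C_R\delta$. Hence $v-v'$ satisfies the hypothesis of (F2) on $\T^d$ with $M=C_R\delta$, and so $|v-v'|\le C_R\delta$. It remains to average over the particles.
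\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{marginal}}
Let $V^N$ solve
\begin{equation}\label{HJN}
-\partial_tV^N-\cA_1V^N+\ol H^N(\bx,\nabla V^N)=0,\qquad V^N(T,\cdot)=\ol G^N.
\end{equation}
By Propositions \ref{effH} and \ref{effG}, Theorem \ref{wp} applies. Thus \eqref{HJeff} has a unique viscosity solution $U$, we have $V^N\to U$, and \eqref{lip} holds with a constant $R$ independent of $N$. The following proposition is the central estimate.

\begin{proposition}\label{key}
Let $\gamma=\e^{1/2}$ if $H$ depends on $m$ only through $\pi^1_*m$, and $\gamma=\e^{1/3}$ otherwise. For $0\le t\le t_*\le T$,
\[
\sup_{\bx,\by}|V^{N,\e}(t,\bx,\by)-V^N(t,\bx)|\le\sup_{\bx,\by}|V^{N,\e}(t_*,\bx,\by)-V^N(t_*,\bx)|+C\gamma .
\]
\end{proposition}

\begin{proof}
It is enough to bound $V^{N,\e}-V^N$ from above. The lower bound follows by applying the same argument to $-V^{N,\e}$ and $-V^N$, with the Hamiltonian $-H(x,y,-p,-q,m)$. This Hamiltonian satisfies the same assumptions, and its cell constants are $-\ol H^N(\bx,-\bp)$.

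\smallskip\noindent\textit{Step 1.} (the auxiliary function)
Let $\beta>0$. For $t\in[0,t_*]$, $\by\in(\T^d)^N$ and $\bx,\bx',\bxi,\bet\in(\R^d)^N$ with $\|\bet\|_\infty\le R$, put
\[
\bP=\frac{\bx-\bx'}\gamma,\qquad\Delta^2=\|\bx-\bxi\|_2^2+\|\bP-\bet\|_2^2,
\]
and
\[
\Phi=V^{N,\e}(t,\bx,\by)-V^N(t,\bx')-\e\chi^N(\by;\bxi,\bet)-\frac\gamma2\|\bP\|_2^2-\frac\gamma2\Delta^2-\beta(t_*-t).
\]
By \eqref{chib}, $\Phi$ is bounded above. For fixed $(\bxi,\bet)$ it is continuous and tends to $-\infty$ as $|\bx|+|\bx'|\to\infty$. We can therefore fix $(\bxi,\bet)$, and then a maximum point $(t,\bx,\by,\bx')$ in the remaining variables, such that $\Phi\ge\sup\Phi-\gamma^3$ there. We claim that $t=t_*$ if $\beta$ is a large enough multiple of $\gamma$. In Steps 2 and 3 we suppose that $t<t_*$.

\smallskip\noindent\textit{Step 2.} (the frozen parameters are close to the true ones)
Write $\bp=\nabla_\bx V^{N,\e}(t,\bx,\by)$, $\bp'=\nabla V^N(t,\bx')$ and $\bq=\nabla_\by\chi^N(\by;\bxi,\bet)$. The first-order conditions are
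\begin{equation}\label{foc}
\bp'=2\bP-\bet,\qquad\bp=\bp'+\gamma(\bx-\bxi),\qquad\e^{-1}\nabla_\by V^{N,\e}=\bq.
\end{equation}
In particular $\|\bP\|_\infty=\frac12\|\bp'+\bet\|_\infty\le R$. So $(\bx,\bP)$ is an admissible value of $(\bxi,\bet)$, and comparing with it gives
\[
\frac\gamma2\Delta^2\le\e\big|\chi^N(\by;\bx,\bP)-\chi^N(\by;\bxi,\bet)\big|+\gamma^3 .
\]
If $\e=\gamma^3$, the right-hand side is at most $C\gamma^3$, by \eqref{chib}. If $\e=\gamma^2$, it is at most $C\gamma^2\Delta+\gamma^3$, by Lemma \ref{lipchi}. In both cases $\Delta\le C\gamma$. With \eqref{foc} and $\|\bx-\bx'\|_\infty\le R\gamma$, this yields
\begin{equation}\label{close}
\|\bx-\bxi\|_1+\|\bx'-\bxi\|_1+\|\bp-\bet\|_1+\|\bp'-\bet\|_1\le C\gamma .
\end{equation}

\smallskip\noindent\textit{Step 3.} (use of the equations)
Translating $\bx$ and $\bx'$ by the same vector $\bm h$ leaves $\bP$ unchanged. Apply the elliptic operator $\cA^\e$ to $\Phi$ in the variables $(\bm h,\by)$. By \eqref{split},
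\[
\cA^\e V^{N,\e}-\cA_1V^N-\cA_2\chi^N\le\frac\gamma2\cA_1\|\bx-\bxi\|_2^2=\gamma\tr(\sigma_1\sigma_1^\top+\sigma_{0,1}\sigma_{0,1}^\top).
\]
We also have $\beta\le\partial_tV^N-\partial_tV^{N,\e}$. Equations \eqref{HJNe}, \eqref{HJN} and \eqref{cell} therefore give
\[
\beta\le C\gamma+\big[H^N(\bxi,\by,\bet,\bq)-H^N(\bx,\by,\bp,\bq)\big]+\big[\ol H^N(\bx',\bp')-\ol H^N(\bxi,\bet)\big].
\]
Here $\|\bet\|_\infty+\|\bq\|_\infty\le C$. By (H2), (H3), Proposition \ref{effH} and \eqref{close}, we conclude that $\beta\le C_*\gamma$, with $C_*$ independent of $\beta$.

\smallskip\noindent\textit{Step 4.} (conclusion)
Take $\beta=(C_*+1)\gamma$, so that $t=t_*$. Since $V^N(t_*,\bx)-V^N(t_*,\bx')\le R\gamma\|\bP\|_2$,
\[
\sup\Phi\le\sup_{\bx,\by}\big(V^{N,\e}(t_*,\bx,\by)-V^N(t_*,\bx)\big)+\tfrac12R^2\gamma+C\e+\gamma^3 .
\]
Evaluating $\Phi$ at $\bx'=\bxi=\bx$ and $\bet=0$ finishes the proof.
\end{proof}

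\begin{proof}[Proof of Theorems \ref{main} and \ref{marginal}]
Part (1) of Theorem \ref{main} follows from Propositions \ref{effH} and \ref{effG}, and part (2) was noted after \eqref{HJN}. The formula for $\ol\cH$ in Theorem \ref{marginal} follows from Lemma \ref{lipchi}.

Let $s_\e=\min\{T,\lambda^{-1}\e|\log\e|\}$ and
\[
\mathcal E^{N,\e}(t)=V^{N,\e}(t)-V^N(t)-w^N((T-t)/\e)+\ol G^N.
\]
For $T-t\le s_\e$, estimates \eqref{short} and \eqref{lip} give $|\mathcal E^{N,\e}(t)|\le C\sqrt{s_\e}$. If $s_\e<T$ and $T-t\ge s_\e$, then $|w^N((T-t)/\e)-\ol G^N|\le C\e$ by \eqref{decay}, and we apply Proposition \ref{key} with $t_*=T-s_\e$. Altogether,
\[
|\mathcal E^{N,\e}(t)|\le C\big(\sqrt{\e|\log\e|}+\gamma\big),\qquad0\le t\le T.
\]
Letting $N\to\infty$ gives both bounds on $\mathcal E^\e$.

Finally, suppose that both $H$ and $\cG$ depend only on $\pi^1_*m$. Then $w^N=\ol G^N=\cG(\mu_\bx)$. Proposition \ref{key} with $t_*=T$ gives $|V^{N,\e}-V^N|\le C\sqrt\e$, and again we let $N\to\infty$.
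\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
In both examples $\kappa=0$.

\begin{proof}[Proof of (1)]
Let $\sigma_1=\sigma_2=\sigma_{0,2}=1$ and $\sigma_{0,1}=0$. Put
\[
\rho(y)=1+\tfrac12\cos2\pi y,\qquad g(y)=\tfrac1{2\pi}\sin2\pi y,\qquad f=2\rho'/\rho,\qquad c=2g''+fg',
\]
and take $H=-pc(y)-qf(y)$ and $\cG(m)=|\int\sin2\pi x\,dm|$. The function $v=-pg$ solves \eqref{cell1} with $\ol H=0$. So \eqref{HJN} is the heat equation, and the law of large numbers gives $U(0,\delta_0)=0$.

Let $(X,Y)$ be the slow-fast system with initial law $m_0=\delta_0\otimes\rho\,dy$. The process $Y$ is stationary. Equation \eqref{HJNe} is the Kolmogorov equation of $N$ copies of this system that are independent given $B^0$. Letting $N\to\infty$, we obtain
\[
U^\e(0,m_0)=\E\big|\E[\sin2\pi X_T\,|\,B^0]\big|=e^{-4\pi^2T}\,\E\big|\E[\sin2\pi Z\,|\,B^0]\big|,\qquad Z=\int_0^Tc(Y_t)dt .
\]
It\^o's formula for $\e g(Y_t)$ gives $Z=-\sqrt{2\e}\,I+O(\e)$, where $I=\int_0^Tg'(Y_t)(dB^2_t+dB_t^0)$ and $\E I^2\le2T$. Put $S=\E[I\,|\,B^0]$. Since $|\sin2\pi Z-2\pi Z|\le CZ^2$,
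\[
U^\e(0,m_0)\ge2\pi e^{-4\pi^2T}\sqrt{2\e}\;\E|S|-C\e .
\]
By stationarity and H\"older's inequality,
\[
\frac T4=T\int g'\rho\,dy=\E[SB_T^0]\le\|S\|_{L^1}^{1/2}\|S\|_{L^2}^{1/2}\|B^0_T\|_{L^4}.
\]
Thus $\E|S|$ is bounded below by a positive constant independent of $\e$.
\end{proof}

\begin{proof}[Proof of (2)]
The fast population will have two preferred states. The slow law decides which one is cheaper, and the common noise reverses this decision so often that switching does not pay.

\smallskip\noindent\textit{Step 1.} (the data)
Let $\sigma_1=\sigma_{0,1}=\sigma_2=1$ and $\sigma_{0,2}=0$. Put $b=e^{-16\pi^2T}$. Fix an integer $J\ge4/b$ and a Lipschitz function $\zeta:\R\to[0,1]$ that equals $1$ on $[b,1]$ and vanishes outside $(b/2,2)$. With $\hat\mu_j=\int e^{2\pi ijx}d\mu$, define
\[
\Theta(\mu)=\sum_{k\in\{J,J^2,\dots\}}\frac1k\,\zeta(k|\hat\mu_2|)\,|\hat\mu_1|\cos(k\arg\hat\mu_1).
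\]
The summands are Lipschitz in $(\hat\mu_1,\hat\mu_2)$ uniformly in $k$, and at most one of them is nonzero at each point. Hence $\Theta$ is Lipschitz. Let $M(m)=\int\cos2\pi y\,dm$ and $\psi(r)=\sin10\pi r$, and set
\[
F(m)=|\psi'(M(m))|+\Theta(\pi^1_*m)\psi(M(m)),\qquad H=|q|-F(m),\qquad\cG=0.
\]
This is \eqref{bellman} with $c=0$, $f=\alpha\in[-1,1]$ and $L=F$.

Given $\e$, choose $k\in\{J,J^2,\dots\}$ with $\e^{-1/3}\le k\le J\e^{-1/3}$. Let $\mu^{(k)}$ have density $1+\frac12\cos2\pi x+\frac2k\cos4\pi x$. Choose $\bx=\bx^N$ with $\mu_\bx\to\mu^{(k)}$, and put $X^i_t=x_i+\sqrt2B^{1,i}_t+\sqrt2B^0_t$, with independent Brownian motions. Given $B^0$, the $j$-th Fourier coefficient of $\mu_{\bm X_t}$ has variance at most $1/N$. Its mean is the corresponding coefficient of $\mu_\bx$ multiplied by $\exp(-4\pi^2j^2t+2\sqrt2\pi ijB^0_t)$. Therefore, as $N\to\infty$,
\begin{equation}\label{theta}
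\sup_{t\le T}\E|\Theta(\mu_{\bm X_t})-\vartheta_t|\to0,\qquad\vartheta_t:=\frac{e^{-4\pi^2t}}{4k}\cos(2\sqrt2\pi kB^0_t).
\end{equation}

\smallskip\noindent\textit{Step 2.} (upper bound for $U$)
The densities $\rho_\pm=1\pm\frac1{10}\cos2\pi y$ satisfy $|\rho_\pm'|\le\rho_\pm$. Integration by parts gives, for every $\chi\in C^2(\T^N)$,
\begin{equation}\label{ibp}
\int\Big(-\sum_i\partial^2_{y_iy_i}\chi+\sum_i|\partial_{y_i}\chi|\Big)\rho_\pm^{\otimes N}d\by\ge0 .
\end{equation}
Integrate \eqref{cell} against $\rho_\pm^{\otimes N}$ and let $N\to\infty$. Since $M(\mu\otimes\rho_\pm)=\pm\frac1{20}$, we get $\ol\cH(\mu)\ge-F(\mu\otimes\rho_\pm)=\mp\Theta(\mu)$. Thus $\ol\cH\ge|\Theta|$.

Here $\ol H^N$ does not depend on $\bp$, so $V^N(0,\bx)=-\E\int_0^T\ol H^N(\bm X_t)dt$. A centered Gaussian variable $\xi$ satisfies $\E|\cos\xi|\ge\E\cos^2\xi\ge\frac12$. Hence \eqref{theta} gives
\begin{equation}\label{upper}
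U(0,\mu^{(k)})\le-\E\int_0^T|\vartheta_t|dt\le-\frac{\e^{1/3}}{8J}\int_0^Te^{-4\pi^2t}dt .
\end{equation}

\smallskip\noindent\textit{Step 3.} (lower bound for $U^\e$)
By Girsanov's theorem there is a weak solution of
\[
dY^i_t=-\e^{-1}\operatorname{sgn}\big(\partial_{y_i}V^{N,\e}(t,\bm X_t,\bm Y_t)\big)dt+\sqrt{2/\e}\,dB_t^{2,i},\qquad Y^i_0=0 .
\]
By \eqref{HJNe} and It\^o's formula, $V^{N,\e}(0,\bx,0)=\E\int_0^TF(m_{\bm X_t,\bm Y_t})dt$.

The process $M_t=M(m_{\bm X_t,\bm Y_t})$ has drift bounded by $8\pi^2/\e$. Its martingale part is orthogonal to $B^0$ and has quadratic variation $O(1/(\e N))$. The process $\vartheta_t$ is bounded by $1/(4k)$ and has drift $-\omega\vartheta_t$, where $\omega=4\pi^2(1+k^2)$. It\^o's formula for $\vartheta_t\psi(M_t)$ yields
\[
\E\int_0^T\vartheta_t\psi(M_t)dt\ge-\frac1{2k\omega}-\frac{2\pi^2}{k\omega\e}\,\E\int_0^T|\psi'(M_t)|dt-\frac C{\e N}.
\]
Since $k\omega\e\ge4\pi^2$, the middle term is absorbed by the first term of $F$, and $1/(2k\omega)\le\e$. Using \eqref{theta} and letting $N\to\infty$, we obtain $U^\e(0,\mu^{(k)}\otimes\delta_0)\ge-\e$. Together with \eqref{upper}, this proves the claim.
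\end{proof}

\begin{remark}\label{examples}
Keep the noise and the functions $M,\psi$ of the last proof.

(i) \emph{The effective Hamiltonian can be nonlocal.} For $H=|q|-p\,\psi(M(m))$ we have $\ol\cH(\mu,p)=|\int p\,d\mu|$. The inequality $\ge$ follows from \eqref{ibp}, and $\le$ follows by evaluating \eqref{cell} at a minimum of $\chi^N$. This functional vanishes at $p=0$ and is not additive over functions $p$ with disjoint supports. So it is not of the form $\int\ol H(x,p(x),\mu)d\mu$.

(ii) \emph{Condition (H4) cannot be dropped.} Let $\rho_1$ be the probability density proportional to $e^{\cos2\pi y}$, and let $M_1=\int\rho_1\cos2\pi y\,dy>0$. Take $H=-qf$ with $f=-2\pi M_1^{-1}M(m)\sin2\pi y$, and take $\cG=M$. All the other assumptions hold. Both $dy$ and $\rho_1dy$ are stationary for the fast McKean--Vlasov equation. By propagation of chaos, $U^\e(t,\mu\otimes dy)=0$ and $U^\e(t,\mu\otimes\rho_1)=M_1$ for all $t$ and $\e$. Hence no limit can depend on the slow marginal alone.
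\end{remark}

\appendix
\section{Technical proofs}

We use the notation of Section \ref{sec:visc}. The entropy penalization in the next proof is an idea of Daudin and Seeger \cite{DS}. The reduction to the finite dimensional lemma of Crandall and Ishii is in the spirit of \cite{BEZ,BEHZ}.

\begin{proposition}\label{comparison}
Let $\cH$ satisfy \eqref{S} and let $\cG$ be $\Lambda$-Lipschitz. If $u$ is a continuous subsolution and $v$ a continuous supersolution of \eqref{HJ}, then $u\le v$.
\end{proposition}

\begin{proof}
\textit{Step 1.} (a smooth transport cost)
Fix $r>0$. Let $\cT(\mu,\mu')$ be the minimum of $\int\mathsf c_r(x-x')d\Gamma$ over couplings $\Gamma$ of $\mu$ and $\mu'$. Then $\cT\ge\dd$ and $\cT(\mu,\mu)\le r$. Let $\mathcal K$ be the set of pairs $(f,g)$ of $\pi$-Lipschitz functions on $\T^n$, bounded by a fixed large constant, such that
\[
f(x)+g(x')\le\mathsf c_r(x-x'),\qquad D^2f,\ D^2g\le(2\pi^2/r)I\quad\text{in distributions}.
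\]
This set is convex, compact in the uniform norm, and invariant under simultaneous translations. Kantorovich duality holds with potentials that are $\mathsf c_r$-transforms of each other \cite[Theorem 5.10]{Vi}. By \eqref{cr}, after normalization such pairs belong to $\mathcal K$. Therefore $\cT(\mu,\mu')=\max_{\mathcal K}\{\int f\,d\mu+\int g\,d\mu'\}$.

Convolution with Fej\'er kernels provides a dense sequence $(f^j,g^j)$ in $\mathcal K$ consisting of trigonometric polynomials. Define
\[
\ell_j(b)=\int f^j(\cdot+b)d\mu+\int g^j(\cdot+b)d\mu',\qquad\cT_k(\mu,\mu')=\frac1k\log\sum_{j=1}^k2^{-j}\int_{\T^n}e^{k\ell_j(b)}db .
\]
The function $\cT_k$ is a smooth function of finitely many Fourier coefficients, and it is invariant under simultaneous translations of $\mu$ and $\mu'$. We have $\cT_k\le\cT$. Also $\cT_k\to\cT$ pointwise by Laplace's method, and uniformly because the $\cT_k$ are equi-Lipschitz.

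The pair $(f,g)$ of linear derivatives of $\cT_k$ at $(\mu,\mu')$ is the average of $(f^j(\cdot+b),g^j(\cdot+b))$ under the probability weights $2^{-j}e^{k(\ell_j(b)-\cT_k)}db$. It satisfies
\begin{equation}\label{Tk}
(f,g)\in\mathcal K,\qquad\int f\,d\mu+\int g\,d\mu'\ge\cT_k,\qquad\int\tr(aD^2f)d\mu+\int\tr(aD^2g)d\mu'\le0 .
\end{equation}
The first property is convexity of $\mathcal K$. The second is Jensen's inequality, since the average of $e^{-k(\ell_j-\cT_k)}$ is at most $1$. The third follows from
\[
\int\tr(aD^2\ell_j)e^{k\ell_j}db=-k\int aD\ell_j\cdot D\ell_j\,e^{k\ell_j}db\le0 .
\]

\smallskip\noindent\textit{Step 2.} (a smooth entropy)
Let $F_k$ be the Fej\'er kernel and $\eta_k=(1-\frac1k)F_k+\frac1k$. Put $E_k(\mu)=\int\rho\log\rho\ge0$, where $\rho=\eta_k*\mu$. This is again a smooth, translation invariant function of finitely many Fourier coefficients, and $D_\mu E_k=\eta_k*D\log\rho$. Let $I=\int|D\rho|^2/\rho$ and let $\underline a>0$ be the smallest eigenvalue of $a$. Then
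\begin{equation}\label{Ek}
\Lambda\int|D_\mu E_k|d\mu+\int\tr(aD_xD_\mu E_k)d\mu\le\Lambda\sqrt I-\underline aI\le\frac{\Lambda^2}{4\underline a}.
\end{equation}

\smallskip\noindent\textit{Step 3.} (doubling)
Suppose that $u(t_0,\mu_0)>v(t_0,\mu_0)$. By continuity we may take $\mu_0$ with a bounded density, so that $\sup_kE_k(\mu_0)<\infty$. With $R(t)=(1+\Lambda)e^{5\Lambda(T-t)}$, put
\[
\Psi_k(t,s,\mu,\mu')=R(t)\cT_k(\mu,\mu')+\delta E_k(\mu)+\delta E_k(\mu')+k(t-s)^2+\beta(T-t).
\]
Choose $r,\beta>0$ and then $\delta>0$ so small that $\delta\Lambda^2/(2\underline a)<\beta$ and that the maximum of $u(t,\mu)-v(s,\mu')-\Psi_k$ is bounded below by a positive constant independent of $k$.

Let $(t_k,s_k,\mu_k,\mu_k')$ be any maximum points. Then $k(t_k-s_k)^2$, $E_k(\mu_k)$ and $E_k(\mu'_k)$ are bounded. Every limit point therefore has the form $(\bar t,\bar t,\bar\mu,\bar\mu')$, and $\bar\mu,\bar\mu'$ are absolutely continuous by lower semicontinuity of the entropy. Moreover $u(\bar t,\bar\mu)-v(\bar t,\bar\mu')>R(\bar t)\dd(\bar\mu,\bar\mu')$, which forces $\bar t<T$. Hence $t_k,s_k<T$ for large $k$.

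\smallskip\noindent\textit{Step 4.} (the viscosity inequalities)
Fix a large $k$. Let $\Pi\mu$ be the finite vector of real Fourier coefficients of $\mu$ up to the largest degree occurring in $\Psi_k$. On the compact set $[0,T]\times\T^n\times\Pi(\cP(\T^n))$, define
\[
u^\sharp(t,z,\xi)=\max_{\Pi\mu=\xi}u(t,\mu^z),\qquad v^\flat(s,z',\xi')=\min_{\Pi\mu'=\xi'}v(s,(\mu')^{z'}).
\]
These functions are bounded, and upper and lower semicontinuous respectively. We can write $\Psi_k(t,s,\mu^z,(\mu')^{z'})=\psi(t,s,z-z',\Pi\mu,\Pi\mu')$, with $\psi$ smooth near its domain. Then $u^\sharp-v^\flat-\psi$ has a maximum at $(t_k,0,\Pi\mu_k)$, $(s_k,0,\Pi\mu_k')$.

We apply \cite[Theorem 3.2]{CIL}, which is valid on locally compact subsets of Euclidean spaces. It gives matrices $X,Y$ such that $(D_{(t,z,\xi)}\psi,X)$ lies in the closed superjet of $u^\sharp$, $(-D_{(s,z',\xi')}\psi,Y)$ lies in the closed subjet of $v^\flat$, and
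\[
\operatorname{diag}(X,-Y)\le D^2\psi+(D^2\psi)^2 .
\]
Here $D^2\psi$ is the Hessian in all the variables $(t,z,\xi,s,z',\xi')$. Its kernel contains the directions that move $z$ and $z'$ together, so $X_{zz}\le Y_{z'z'}$.

Consider the superjets that approximate the first pair. Up to an arbitrarily small change of the Hessian, each is realized by a smooth function $\varphi$ touching $u^\sharp$ from above. Since $u^\sharp$ is bounded, the contact can be made global. Then $\varphi(t,z,\Pi\mu)$ is a test function touching $u(t,\mu^z)$ from above at any measure that attains the maximum defining $u^\sharp$. The inequality of Definition \ref{def} involves only $D\varphi$ and $D^2_{zz}\varphi$, so it passes to the limit by compactness and \eqref{S}. The limiting measure has the same values of $\Pi$ and $u(t_k,\cdot)$ as $\mu_k$. It therefore gives another maximum point, and we rename it $\mu_k$.

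We treat $v$ in the same way and subtract the two inequalities. Since $\tr(a_0(X_{zz}-Y_{z'z'}))\le0$,
\begin{align*}
\beta-R'(t_k)\cT_k\le{}&\cH(\mu_k',-D_{\mu'}\Psi_k)-\cH(\mu_k,D_\mu\Psi_k)\\
&+\int\tr(aD_xD_\mu\Psi_k)d\mu_k+\int\tr(aD_xD_{\mu'}\Psi_k)d\mu_k'.
\end{align*}
Let $(f_k,g_k)$ be the linear derivatives of $\cT_k$ at $(\mu_k,\mu_k')$, and let $\Gamma_k$ be optimal for $\cT(\mu_k,\mu_k')$. We remove the entropy terms using \eqref{S} with diagonal couplings and \eqref{Ek}. We then use \eqref{Tk}, and \eqref{S} with $\Gamma_k$. This gives
\begin{equation}\label{last}
\beta-R'(t_k)\cT_k\le\frac{\delta\Lambda^2}{2\underline a}+\Lambda\big(1+\pi R(t_k)\big)\cT+\Lambda R(t_k)\int|Df_k(x)+Dg_k(x')|d\Gamma_k,
\end{equation}
where $\cT_k$ and $\cT$ are evaluated at $(\mu_k,\mu'_k)$.

\smallskip\noindent\textit{Step 5.} (the limit $k\to\infty$)
Along a subsequence, the maximum points converge as in Step 3, $(f_k,g_k)\to(f,g)\in\mathcal K$ uniformly, and $\Gamma_k\to\Gamma$ weakly. By \eqref{Tk},
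\[
\int f\,d\bar\mu+\int g\,d\bar\mu'\ge\cT(\bar\mu,\bar\mu')=\int\mathsf c_r(x-x')d\Gamma .
\]
So $f(x)+g(x')=\mathsf c_r(x-x')$ for $\Gamma$-almost every $(x,x')$. The marginals of $\Gamma$ are absolutely continuous, so $f$ and $g$ are differentiable at $x$ and $x'$ for $\Gamma$-almost every pair. At such a pair,
\[
Df(x)=D\mathsf c_r(x-x')=-Dg(x').
\]
By uniform semiconcavity, $Df_k(x_k)+Dg_k(x_k')\to0$ whenever $(x_k,x_k')$ converges to such a pair. Skorokhod's representation and bounded convergence show that the integral in \eqref{last} tends to zero. Since $-R'=5\Lambda R\ge\Lambda(1+\pi R)$, we obtain $\beta\le\delta\Lambda^2/(2\underline a)$. This contradicts the choice of $\delta$.
\end{proof}

\begin{thebibliography}{DEHZ}
\bibitem[AB]{AB} O. Alvarez and M. Bardi, Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result, \emph{Arch. Ration. Mech. Anal.} 170 (2003).
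\bibitem[AL]{AL} M. Arisawa and P.-L. Lions, On ergodic stochastic control, \emph{Comm. Partial Differential Equations} 23 (1998).
\bibitem[AO]{AO} A. Aleksian and M. Ottobre, Averaging for multi-scale McKean--Vlasov equation, arXiv:2611.20224.
\bibitem[BEHZ]{BEHZ} E. Bayraktar, I. Ekren, X. He and X. Zhang, Comparison for semi-continuous viscosity solutions for second order PDEs on the Wasserstein space, arXiv:2504.18697.
\bibitem[BEZ]{BEZ} E. Bayraktar, I. Ekren and X. Zhang, Comparison of viscosity solutions for a class of second order PDEs on the Wasserstein space, arXiv:2309.05040.
\bibitem[CD]{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.
\bibitem[CDI]{CDI} I. Capuzzo-Dolcetta and H. Ishii, On the rate of convergence in homogenization of Hamilton--Jacobi equations, \emph{Indiana Univ. Math. J.} 50 (2001).
\bibitem[CIL]{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
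\bibitem[CM]{CM} P. Cardaliaguet and M. Masoero, Weak KAM theory for potential MFG, arXiv:1904.13287.
\bibitem[DEHZ]{DEHZ} Z. Ding, I. Ekren, Y. Han and A. Zitridis, Quantitative homogenization of convex Hamilton--Jacobi equations in the Wasserstein space, arXiv:2606.22103.
\bibitem[DJS]{DJS} S. Daudin, J. Jackson and B. Seeger, Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise, arXiv:2312.02324.
\bibitem[DS]{DS} S. Daudin and B. Seeger, A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space, \emph{Calc. Var. Partial Differential Equations} 63 (2024).
\bibitem[Eb]{Eb} A. Eberle, Reflection couplings and contraction rates for diffusions, \emph{Probab. Theory Related Fields} 166 (2016).
\bibitem[Ev]{Ev} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989).
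\bibitem[GM]{GM} D. Ghilli and C. Marchi, Rate of convergence for singular perturbations of Hamilton--Jacobi equations in unbounded spaces, arXiv:2201.04592.
\bibitem[GT]{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem[IL]{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, \emph{J. Differential Equations} 83 (1990).
\bibitem[Li]{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem[SWY]{SWY} Y. Sheng, F. Wu and G. Yin, On fast-slow mean-field forward-backward stochastic systems, arXiv:2609.28902.
\bibitem[Vi]{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem[Z]{Z} A. Zitridis, Singular perturbations of Hamilton--Jacobi equations in the Wasserstein space, arXiv:2508.14333.
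\end{thebibliography}

\end{document}
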